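# A Short Proof of the Moderating Effect of Instant Runoff Voting in One Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tomlinson, Ugander, and Kleinberg showed that when voters are uniform on $[0,1]$ and rank candidates by distance, instant runoff voting (IRV) has a moderating effect that plurality lacks. IRV elects a candidate in $[1/6,5/6]$ whenever one runs, while the plurality winner among $k$ independent uniform candidates is asymptotically uniform. We give a short, self-contained proof of this result. For IRV, we follow the median voter's ballot through the count. For plurality, we replace the extreme-value analysis of the winning vote share with a one-line inequality, which also gives an $O(k^{-1/3})$ bound in total variation. The IRV argument applies to any voter density with a unique median (or to any density, under a tie-breaking convention) and recovers the same authors' central exclusion zones for symmetric densities.

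## 1 Introduction

A plurality election is won by the candidate whom the most voters rank first. Instant runoff voting (IRV) proceeds in rounds: the candidate with the least support drops out, their ballots pass to each voter's next surviving choice, and the last candidate left wins. A recurring question in the debate between these systems is whether IRV favors moderates.

The question is naturally posed on a left–right axis, where a two-candidate race is decided by the median voter [3]. Grofman and Feld [5] compared the two systems for single-peaked preferences and at most four candidates. Tomlinson, Ugander, and Kleinberg [9] separated them for arbitrarily many candidates. To do so, they introduced *exclusion zones*: sets of positions that must contain the winner as soon as they contain any candidate. Later work has studied these zones in higher dimensions and on graphs [10, 2]. Here we return to the original theorem, for which we know of no published proof other than the one in [9].

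**The moderation theorem.** Suppose voters are uniform on $[0,1]$ and prefer nearer candidates. The main result of [9] (Theorems 1–3 and Corollary 1 there) has four parts.

1. The interval $[1/6,5/6]$ is an exclusion zone for IRV, and no smaller interval $[c,1-c]$ is one, for any number $k\ge3$ of candidates. If the zone is empty, a candidate nearest $1/2$ wins.
2. With $k$ independent uniform candidates, the IRV winner lies in $[1/6,5/6]$ with probability tending to $1$.
3. Under plurality, a candidate anywhere in $(0,1)$ can be made to win by adding candidates.
4. With $k$ independent uniform candidates, the position of the plurality winner converges in distribution to the uniform law.

Most of the work in [9] goes into the last part. That proof compares the election with one held on a circle, an idea credited there to Robert Kleinberg and Spencer Peters. To show that the two elections usually agree, it derives a Gumbel limit law for the winning vote share over several pages, and then estimates the positions of the outer candidates. One could shorten this by appealing to the limit law for the largest gap between random points [4], or to the law for the largest sum of consecutive gaps due to Mijatović and Vysotsky [6]. Either route still rests on an extreme-value theorem.

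**A shorter route.** We keep the circle but never estimate the size of the winning share or of any gap. The two elections agree as soon as some gap is more than three times as long as each of the four outermost gaps. This condition compares gaps only with one another, and symmetry and Jensen's inequality bound its failure probability in one line.

For IRV, we use the fact, also used in [9], that a candidate eliminated before the final round holds at most a third of the vote. We apply it to the median voter's current favorite, whose share under uniform voters is the average distance from $1/2$ to its two neighbors. This gives the exclusion zone and the empty-zone case together, with no analysis of worst-case placements. Following ballots outward through eliminations is a technique from the study of metric distortion, due to Skowron and Elkind [8]. Anagnostides, Fotakis, and Patsilinakos [1] use it on the line, where they too consider the two survivors flanking an eliminated candidate.

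Section 2 proves all four parts, and Section 3 treats non-uniform voters. The construction for part 3 was already short, and we only streamline it. We do not revisit the supplementary results of [9], such as the Gumbel law itself, the results for small $k$, or the hyper-polarized regime.

## 2 Uniform voters

As in [9], candidates occupy distinct points of $[0,1]$ and voters form a continuum. The *cell* of a candidate is the closed interval of voters to whom no surviving candidate is nearer. In this section voters are uniform, so a candidate's vote share is the length of its cell. The cells of the leftmost and rightmost candidates extend to $0$ and $1$, respectively. Any other candidate $x$ has neighbors $a<x<b$, and its cell is

$$\left[\frac{a+x}{2},\ \frac{x+b}{2}\right],\qquad\text{of length }\ \frac{b-a}{2}.\tag{1}$$

Plurality elects a candidate with the largest share. IRV repeatedly removes a candidate with the smallest share and recomputes the cells. Ties may be broken arbitrarily.

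**IRV: following the median voter.** The idea is that the ballot of the voter at $1/2$ can only be transferred out of a short cell, so it cannot land far from the center.

**Theorem 1.** *(The IRV exclusion zone.) Let voters be uniform, and let $d$ be the distance from $1/2$ to the nearest candidate. Then the IRV winner is within $\max\{d,1/3\}$ of $1/2$. In particular, the winner lies in $[1/6,5/6]$ if any candidate does, and otherwise is a candidate nearest $1/2$.*

*For every $c\in(1/6,1/2]$ and $k\ge3$, some $k$-candidate election has a candidate in $[c,1-c]$ and an IRV winner outside it.*

*Proof.* Track the distance from $1/2$ to the nearest surviving candidate. It starts at $d$ and ends at the winner's distance, so it suffices to show that any increase leaves it at most $1/3$.

There is no increase in the final round, since a finalist strictly nearer $1/2$ has a majority. An increase in an earlier round requires eliminating a candidate whose cell contains $1/2$. As the smallest of at least three cells, this cell has length at most $1/3$, so it reaches neither $0$ nor $1$. By (1), the candidate has neighbors $a<1/2<b$ with $(b-a)/2\le1/3$. Both survive the round, and one of them is within $1/3$ of $1/2$.

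For the second claim, put one candidate at $1/2$. Divide the others into a nonempty left group in $(1/6,c)$ and a nonempty right group in $(1-c,5/6)$. While the center and both groups survive, a candidate who is alone in either group has share greater than $(1/6+1/2)/2=1/3$ and cannot be eliminated. So the center is eliminated before either group is exhausted. ∎

The winner therefore misses $[1/6,5/6]$ exactly when every candidate does.

**Corollary 1.** *(IRV with random candidates.) With uniform voters and $k$ independent uniform candidates, the IRV winner lies outside $[1/6,5/6]$ with probability $3^{-k}$.*

**Plurality: crowding the rivals.** Under plurality, we can elect a chosen candidate by splitting everyone else's support, as in [9].

**Theorem 2.** *(Any interior position can win under plurality.) Let voters be uniform. Any finite set of candidates containing a point $x\in(0,1)$ can be enlarged to a finite set in which $x$ is the unique plurality winner.*

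*Proof.* Add candidates at $0$ and $1$ if they are absent. Every candidate now receives half of each gap that it borders. Subdivide the gaps not bordering $x$ until all of them are shorter than both gaps at $x$. Then $x$ alone borders the two longest gaps, so it wins. ∎

**Plurality: comparing gaps.** It remains to locate the plurality winner among random candidates $x_1<\dots<x_k$. Set $x_0=0$ and $x_{k+1}=1$, and write $S_i=x_{i+1}-x_i$ for $0\le i\le k$. For independent uniform candidates, we may generate these gaps as

$$S_i=\frac{X_i}{X_0+\dots+X_k},\tag{2}$$

where the $X_i$ are independent and $\Pr(X_i\ge t)=e^{-t}$ for $t\ge0$ [7, Section 4.1]. This standard representation holds because both vectors are uniform on the simplex: the sorted candidates have constant density, and the joint density of the $X_i$ depends only on their sum. We will use only ratios of gaps, so the denominator cancels.

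**Theorem 3.** *(The plurality winner is asymptotically uniform.) Let $P_k$ be the position of the plurality winner with uniform voters and $k\ge4$ independent uniform candidates. For every Borel set $A\subseteq[0,1]$, of Lebesgue measure $|A|$,*

$$\bigl|\Pr(P_k\in A)-|A|\bigr|\le\frac{4}{(k-2)^{1/3}}.$$

*In particular, $\Pr(P_k\le x)\to x$ for every $x\in[0,1]$.*

*Proof.* Join $0$ to $1$ and hold a second election on the resulting circle, with the same candidates. Its winner $Q_k$ is uniform by rotational symmetry. (Ties have probability zero in both elections, since the shares are distinct linear forms in the gaps.) It therefore suffices to bound $\Pr(P_k\ne Q_k)$.

Call $S_0,S_1,S_{k-1},S_k$ the *outer* gaps and the other $k-3$ gaps *inner*. Let $L$ be the length of the longest outer gap. Only $x_1$ and $x_k$ can have different shares in the two elections. Candidate $x_1$ receives $S_0+S_1/2$ on the interval and $(S_k+S_0+S_1)/2$ on the circle. Both are at most $3L/2$, and the same bound holds for $x_k$. If some inner gap exceeds $3L$, a candidate bordering it beats $x_1$ and $x_k$ in both elections. Both are then won by the best of $x_2,\dots,x_{k-1}$, so $P_k=Q_k$.

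Now use (2) and let $M=\max\{X_2,\dots,X_{k-2}\}$. The winners can differ only if one of the four outer $X_i$ is at least $M/3$. Each of these is independent of $M$, so a union bound and Jensen's inequality give

$$\Pr(P_k\ne Q_k)\ \le\ 4\,\mathrm{E}\bigl[e^{-M/3}\bigr]\ \le\ 4\,\bigl(\mathrm{E}\bigl[e^{-M}\bigr]\bigr)^{1/3}\ =\ 4\,\Pr(X_0\ge M)^{1/3}.$$

Finally, $X_0\ge M$ says that $X_0$ is the largest of $k-2$ independent, identically distributed continuous variables. This has probability $1/(k-2)$. ∎

This completes the proof of the moderation theorem.

## 3 Non-uniform voters

The upper bound in Theorem 1 needed uniformity only to turn a small vote share into a short cell. We can therefore extend it by asking how long a cell with few voters can be.

Let voters have density $f$ and distribution function $F$ on $[0,1]$, so that a candidate's share is the voter mass of its cell. Fix a median $m$, meaning $F(m)=1/2$, and define

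$$\rho=\sup\bigl\{\,|J| : J\subseteq[0,1]\text{ is an interval containing } m \text{ with voter mass at most }1/3\,\bigr\}.$$

Throughout this section, a tied final round of IRV goes to a finalist nearest $m$. If the median is unique this is no restriction, because tied finalists are then equidistant from it. Otherwise, the convention makes explicit a fact that [9] also relies on, that the more central finalist wins.

**Theorem 4.** *(IRV with a general voter density.) Under this convention, if the nearest candidate is at distance $d$ from $m$, then the IRV winner is within $\max\{d,\rho\}$ of $m$. Hence $[m-r,m+r]\cap[0,1]$ is an exclusion zone for every $r\ge\rho$.*

*Proof.* Track the distance from $m$ to the nearest survivor. It does not increase in the final round, where a finalist strictly nearer $m$ gets at least half the vote and wins. If it increases earlier, the eliminated candidate's cell contains $m$ and has mass at most $1/3$. This cell reaches neither $0$ nor $1$, since $[0,m]$ and $[m,1]$ each have mass $1/2$. By (1), the candidate has neighbors $a<m<b$ with $(b-a)/2\le\rho$, and one of them is within $\rho$ of $m$. ∎

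The zone can be all of $[0,1]$ when few voters are near the median. For symmetric densities, the three cases below recover Theorems 4, 5, and 6 of [9].

**Corollary 2.** *(Symmetric voter densities.) Let $f$ be symmetric about $m=1/2$, with ties treated as above, and let $0\le c<1/2$. Then $[c,1-c]$ is an IRV exclusion zone in each of the following cases:*

- *(a) $F\left(\frac{x+1-c}{2}\right)-F\left(\frac{x+c}{2}\right)>1/3$ for all $x\in[c,1/2]$;*
- *(b) $f$ is non-decreasing on $[0,1/2]$ and $F(c)\le1/6$;*
- *(c) $f$ is non-increasing on $[0,1/2]$ and $F(1/4+c/2)\le1/3$.*

*Proof.* Put $r=1/2-c$. To prove $\rho\le r$, take $J=[1/2-s,1/2+t]\subseteq[0,1]$ with $s,t\ge0$ and $s+t>r$. We show that its mass exceeds $1/3$. That mass is $G(s)+G(t)$, where $G(u)=F(1/2+u)-1/2$ for $u\ge0$ and $F=1$ to the right of $1$.

(a) As $x$ ranges over $[c,1-c]$, the intervals $[(x+c)/2,(x+1-c)/2]$ are exactly the closed intervals of length $r$ containing $1/2$. By hypothesis and symmetry, each has mass above $1/3$, and $J$ contains one of them.

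(b) Here $G$ is concave with $G(0)=0$, so it is subadditive and increases strictly until it reaches $1/2$. Since $G(r)=1/2-F(c)\ge1/3$, we get $G(s)+G(t)\ge G(s+t)>1/3$.

(c) On $[0,1/2]$, the function $G$ is convex with $G(0)=0$, so it increases strictly once it is positive. Since $G(r/2)=1/2-F(1/4+c/2)\ge1/6$, we get $G(s)+G(t)\ge2G\left(\frac{s+t}{2}\right)>1/3$. ∎

The contrast with plurality also persists. For completeness, we include the argument from Theorem 8 of [9].

**Theorem 5.** *(Plurality with a continuous positive density.) The conclusion of Theorem 2 holds whenever $f$ is continuous and positive on $(0,1)$.*

*Proof.* Add candidates at $0$ and $1$ if they are absent, and then at $x\pm\delta$, with $\delta$ small enough that these two are the neighbors of $x$. As $\delta\to0$, candidate $x$ receives $f(x)\delta+o(\delta)$, while each neighbor receives $f(x)\delta/2+o(\delta)$ from the voters in $[x-\delta,x+\delta]$. Fix $\delta$ and $\eta>0$ so that the share of $x$ exceeds both of these partial shares by more than $\eta$. Subdivide the gaps not bordering $x$ until each has mass below $\eta/2$. No candidate collects as much as $\eta$ from those gaps, so $x$ wins. ∎

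## 4 Discussion

With uniform voters, the separation between IRV and plurality comes down to two observations. Under IRV, the median voter's favorite can be eliminated only when a replacement is within $1/3$ of the center. Under plurality with many uniform candidates, some inner gap usually dwarfs the outer ones, and the election then has the same winner as on a circle, which has no center.

Two questions remain. First, Theorem 4 supplies exclusion zones for asymmetric densities, a direction proposed in [9], but we have shown its radius to be optimal only for uniform voters. It would be useful to have an equally simple description of the smallest zone in general. Second, Theorem 3 depends on exact rotational symmetry, and we have not optimized its rate. Can a comparison of gaps also locate the plurality winner when voters and candidates are drawn from a non-uniform density?
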